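# Stochastic Approximation for Arbitrary Structure: Kolmogorov Entropy Governs the Linear Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient noise decreases near the solution, Stochastic Approximation converges linearly in a "preliminary" phase and sublinearly in an "asymptotic" phase. We study how many samples each phase requires when the solution lies in an arbitrary compact star-shaped set and the noise has only second moments. The preliminary phase is governed by the Kolmogorov entropy of the set, and the asymptotic phase by its local (Le Cam) entropy. If samples may be recycled, the Kolmogorov entropy is replaced by the local entropy plus an iterated logarithm of the accuracy. For well-conditioned expected objectives, the upper and lower bounds match for every such set, including their dependence on the confidence level. We also give a mirror descent method which accesses the structure only through a Gaussian denoiser. In sparse generalized linear regression with bounded regressors, it shortens the preliminary phase from $s\ln n\,\ln(1/\epsilon)$ to $s\ln(n/s)+s\ln(1/\epsilon)$ observations.

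## 1 Introduction

Consider the Generalized Linear Regression (GLR) model
$$\eta_i=\mathfrak r(\phi_i^Tx_*)+\sigma\xi_i,\qquad i=1,\dots,N,\tag{1}$$
with i.i.d. regressors $\phi_i\in\mathbf R^n$ and noises $\xi_i$. The unknown $x_*$ belongs to a given set $\mathcal S$, typically nonconvex, such as a set of sparse vectors or of low rank matrices or tensors. Each observation $\omega_i=(\phi_i,\eta_i)$ provides the vector
$$F(x,\omega_i)=\phi_i[\mathfrak r(\phi_i^Tx)-\eta_i],\tag{2}$$
an unbiased estimate of the gradient of a convex function minimized at $x_*$.

One part of the noise in (2) is proportional to the current error, and the other part persists at the solution. Stochastic Approximation (SA) therefore has two phases: it can converge linearly while the first part dominates, and at rate $N^{-1/2}$ afterwards. We ask which property of $\mathcal S$ determines the length of each phase.

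**Existing approaches and related works.** For $s$-sparse $x_*$, Bekri, Ilandarideva, Juditsky and Perchet [1], following [2, 3], analyze a multistage mirror descent. At fixed confidence, it reduces the error from $R$ to $\epsilon$ with about
$$\frac{\nu}{\kappa}\,s\ln n\,\ln\frac R\epsilon+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\,s\ln n\tag{3}$$
samples. Here $\kappa$ is the quadratic growth constant, and $\nu,\sigma_*$ measure the two parts of the noise. Accelerated versions appear in [4]. These methods need a norm and a proximal setup adapted to the structure, and they pay the full price $s\ln n$ each time they halve the error. The authors of [1] also observe experimentally that the same data can be used at every stage, but give no guarantee for this.

Lower bounds are known for particular classes with uniformly bounded noise [5, 6], and for state-dependent noise without structure [7]. The distinction between one and many queries per sample is studied, for another problem, in [8].

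In statistics, minimax rates have been related to local entropy since the work of Le Cam and Birgé [9, 10]; see [11, 12] for star-shaped sets and heavy tails. These results concern estimators which see the whole sample, and they have no counterpart of the preliminary phase.

**Principal contributions.** Let $\mathcal H(\epsilon)$ be the Kolmogorov entropy of $\mathcal S$, let $\mathcal D(\epsilon)$ be its local entropy, and let $1-e^{-t}$ be the confidence level.

- With one query per sample, the minimax number of samples is of order (Theorem 2.1)
$$\frac\nu\kappa\big[\mathcal H(\epsilon)+t\big]+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(\epsilon)+t\big].$$
- With data recycling it is of order (Theorem 2.2)
$$\frac\nu\kappa\Big[\mathcal D(\epsilon)+\ln\ln\frac R\epsilon+t\Big]+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(\epsilon)+t\big].$$
- Under a light-tail condition, the entropy bound for the preliminary phase is attained in expectation by a method which stores $O(n)$ numbers and calls a denoiser (Theorem 3.1). The same method applies to the sparse GLR setting of [1], where it replaces the product of logarithms in (3) by their sum.

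The first two statements hold up to constant factors in $N$ and $\epsilon$ when the condition number $\Lambda/\kappa$ of the expected objective is bounded; the ratio $\nu/\kappa$ may be arbitrarily large. For general $\Lambda/\kappa$, our upper bounds use the entropies at a scale finer by a factor of order $\sqrt{\Lambda/\kappa}$, and the local entropy acquires a logarithm of this ratio. We do not determine the exact dependence on $\Lambda/\kappa$.

**Organization and notation.** Section 2 states the general problem, the algorithm and the complexity theorems. Section 3 treats regression and the mirror descent method. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\bar q$ for the mean of a distribution $q$, and $\mathrm{KL}$ for relative entropy. The notation $\lesssim$ hides absolute constants. A set is *$r$-separated* if its pairwise distances exceed $r$.

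## 2 Multistage Stochastic Approximation for Structured Stochastic Optimization

### 2.1 Problem statement

Let $X\subset\mathbf R^n$ be closed and convex. Let $\mathcal S\subset X$ be compact, of diameter $R$, and *star-shaped*: some point of $\mathcal S$ is joined to every other point by a segment in $\mathcal S$. We want to locate $x_*\in\mathcal S$ using a measurable random field $F(x,\omega)$ with mean $f(x)$. Put
$$\Delta(x)=\langle f(x),x-x_*\rangle,\qquad \varsigma^2(x)=\nu\Delta(x)+\sigma_*^2 .$$
The parameters $0<\kappa\le\min\{\Lambda,\nu\}$ and $\sigma_*\ge0$ are known.

**Assumption [S1].** For all $x\in X$, $\ \Delta(x)\ge\kappa\|x-x_*\|^2$ and $\|f(x)\|^2\le\Lambda\Delta(x)$.

**Assumption [S2].** For all $x\in X$ and all unit $h$, $\ \mathbf E\langle F(x,\omega),h\rangle^2\le\varsigma^2(x)$.

Assumption [S1] holds for $f=\nabla g$ if $g$ is convex on $\mathbf R^n$, has $\Lambda$-Lipschitz gradient, and satisfies $g(x)-g(x_*)\ge\kappa\|x-x_*\|^2$. We do not require $f$ to be a gradient. Assumption [S2] concerns one-dimensional marginals only, so $\mathbf E\|F\|^2$ may be as large as $n\varsigma^2$.

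A method, possibly randomized, uses $N$ independent samples $\omega_1,\dots,\omega_N$. A *one-pass* method evaluates each $F(\cdot,\omega_i)$ at one adaptively chosen point. A method *with recycling* may evaluate each of them at any number of points. Let $N_1(\epsilon,\alpha)$ and $N_\infty(\epsilon,\alpha)$ be the least $N$ for which a method of the respective kind ensures
$$\mathrm{Prob}\{\|\hat x-x_*\|>\epsilon\}\le\alpha$$
for all $x_*\in\mathcal S$ and all fields satisfying [S1] and [S2].

**Definition 2.1.** Let $\mathcal N(T,r)$ be the least number of balls of radius $r$ covering $T$. The *Kolmogorov entropy* and the *local entropy* of $\mathcal S$ are
$$\mathcal H(r)=\ln\mathcal N(\mathcal S,r),\qquad \mathcal D(r)=\max_{c\in\mathbf R^n}\ln\mathcal N\big(\mathcal S\cap B(c,2r),r\big).$$

The centers of a cover form a *net*. For $T\subset X$ we take them in $X$, projecting if necessary. Throughout, $a=80\sqrt{\Lambda/\kappa}$ and $t=\ln(1/\alpha)$.

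### 2.2 Stochastic Barycenter algorithm

The algorithm maintains a distribution $q$ on a finite set $V\subset X$ of candidates. From $q$ it extracts both a search point and a scale.

**Definition 2.2.** Given $\underline\rho>0$, a *barycenter* of $q$ is a minimizer $(x,\rho)$ of
$$\sum_{v\in V}q(v)\ln\Big(\rho+\frac{\|x-v\|^2}{\rho}\Big)\qquad\text{over }x\in\mathbf R^n,\ \rho\ge\underline\rho .$$
The associated weights are $w(v)=\rho^2/(\rho^2+\|x-v\|^2)$, and $\bar w=\sum_vq(v)w(v)$.

The function is coercive, so minimizers exist; we fix a measurable choice. Its derivative in $\rho$ is $(2\bar w-1)/\rho$, and the optimality conditions read
$$\sum_vq(v)w(v)(v-x)=0,\qquad \bar w\ge\tfrac12,\qquad \bar w=\tfrac12\ \text{ if }\rho>\underline\rho.\tag{4}$$
In particular $x\in X$.

**Stochastic Barycenter (SB) recursion.** At step $i=0,\dots,m-1$, compute a barycenter $(x_i,\rho_i)$ of $q_i$, with weights $w_i$, and query $F_i=F(x_i,\omega_{i+1})$. Set
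$$\ell_i(u,v)=\gamma\Big[\frac{w_i(u)w_i(v)}{\rho_i^2}\langle F_i,v-u\rangle+\frac\kappa8\big(w_i(u)-w_i(v)\big)\Big],$$
$$q_{i+1}(u)=q_i(u)\Big(1+\sum_vq_i(v)\,\mathrm{clip}\,\ell_i(u,v)\Big),\tag{5}$$
where clip is the projection onto $[-\frac12,\frac12]$. Since $\ell_i$ is antisymmetric, $q_{i+1}$ is a probability distribution. The output $\hat x_m$ is the first $x_j$ such that more than half of $x_0,\dots,x_{m-1}$ lie in $B(x_j,2\underline\rho)$, or $x_0$ if there is none.

Definition 2.2 is a Euclidean form of the conformal barycenter of Douady and Earle [13]. The update borrows from probabilistic bisection [14], pairwise tournaments [10, 15] and the Prod rule [16]. What the combination provides is scale invariance: the weight of a good candidate grows at a fixed rate, whatever the spread of $q_i$ and however far $x_i$ is from $x_*$.

**Proposition 2.1.** *Assume [S1] and [S2]. Let $\underline\rho=\epsilon/4$ and $\gamma^{-1}=500\big(\nu+\sigma_*^2/(\kappa\underline\rho^2)\big)$. If $u\in V$ satisfies $\|u-x_*\|\le\epsilon/a$, then*
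$$\mathrm{Prob}\{\|\hat x_m-x_*\|>\epsilon\}\le\frac{\exp(-\gamma\kappa m/64)}{q_0(u)}.$$

For $T\subset\mathcal S$ and $\alpha\le1/2$, let $\mathrm{SB}(T,\epsilon,\alpha)$ be the output obtained when $q_0$ is uniform on a fixed minimal $\epsilon/a$-net $V$ of $T$ and
$$m=\Big\lceil\frac{64}{\gamma\kappa}\ln\frac{|V|}\alpha\Big\rceil\lesssim\Big(\frac\nu\kappa+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\Big)\ln\frac{\mathcal N(T,\epsilon/a)}{\alpha}.\tag{6}$$
For empty $T$ the output is arbitrary. If $x_*\in T$, the error is at most $\epsilon$ with probability at least $1-\alpha$.

### 2.3 Main contribution: the complexity of the two phases

**Algorithm 1.** Put $\epsilon_k=2^k\epsilon$, and let $K$ be the least $k\ge0$ with $\kappa\nu\epsilon_k^2\ge\sigma_*^2$. All runs use fresh samples.

- *Preliminary phase:* compute $\hat x^K=\mathrm{SB}(\mathcal S,\epsilon_K,\alpha/2)$ in a single run.
- *Asymptotic phase:* for $k=K-1,\dots,0$, compute $\hat x^k=\mathrm{SB}\big(\mathcal S\cap B(\hat x^{k+1},\epsilon_{k+1}),\epsilon_k,2^{-k-2}\alpha\big)$.
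- *Output:* $\hat x^0$.

**Theorem 2.1.** *Let $\mathcal S$ be any compact star-shaped set of diameter $R\ge16\epsilon$. Let $\nu\ge24\kappa$ and $\alpha\le1/8$. Then*
$$N_1(\epsilon,\alpha)\lesssim\frac\nu\kappa\big[\mathcal H(\epsilon/a)+t\big]+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(\epsilon/a)\ln a+t\big],\tag{7}$$
*and Algorithm 1 attains this bound. Conversely,*
$$N_1(\epsilon,\alpha)\gtrsim\frac\nu\kappa\big[\mathcal H(2\epsilon)+t\big]+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(2\epsilon)+t\big].\tag{8}$$
*The lower bound holds even when $f(x)=\kappa(x-x_*)$ and every $F(\cdot,\omega)$ is the gradient of a convex quadratic function. If $\sigma_*=0$, both bounds hold for every compact connected $\mathcal S$ of diameter $R\ge16\epsilon$.*

**Remark 2.1.** A restart scheme whose stages are sized for the worst case pays $\sum_k\mathcal D(2^k\epsilon)$ in the preliminary phase. This can be much larger than $\mathcal H(\epsilon)$, because no single $x_*$ need be difficult at all scales. For $s$-sparse vectors in a ball,
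$$\mathcal D(\epsilon)\asymp s\ln\frac{en}s,\qquad \mathcal H(\epsilon)\asymp s\ln\frac{en}s+s\ln\frac R\epsilon .$$
Thus the search for the support has to be paid for only once.

### 2.4 Data recycling

**Algorithm 2.** Let $K=\lceil\log_2(R/\epsilon)\rceil$, and fix maximal $2\epsilon_{k+1}$-separated sets $W_k\subset\mathcal S$. Start from any $\hat x^K\in\mathcal S$. For $k=K-1,\dots,0$, let $c_k$ be a point of $W_k$ nearest to $\hat x^{k+1}$, and compute
$$\hat x^k=\mathrm{SB}\Big(\mathcal S\cap B(c_k,8\epsilon_k),\ \epsilon_k,\ \frac{\alpha e^{-2\mathcal D(\epsilon)}}{2(k+1)^2}\Big).$$
Every stage reads the same sequence $\omega_1,\omega_2,\dots$ from its beginning. The output is $\hat x^0$.

Rounding limits the number of possible trajectories. This device was used to reuse samples in sparse Fourier recovery [17].

**Theorem 2.2.** *Let $\mathcal S$ be any compact star-shaped set of diameter $R\ge16\epsilon$. Let $\nu\ge24\kappa$ and $\alpha\le1/8$. Then*
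$$N_\infty(\epsilon,\alpha)\lesssim\frac\nu\kappa\ln\ln\frac R\epsilon+\Big(\frac\nu\kappa+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\Big)\big[\mathcal D(\epsilon/a)\ln a+t\big],\tag{9}$$
*and Algorithm 2 attains this bound. Conversely,*
$$N_\infty(\epsilon,\alpha)\gtrsim\frac\nu\kappa\ln\ln\frac R\epsilon+\Big(\frac\nu\kappa+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\Big)\big[\mathcal D(2\epsilon)+t\big].\tag{10}$$

**Remark 2.2.** The two theorems say when recycling is useful. Take $\sigma_*=0$ and fix $\alpha$ and $\Lambda/\kappa$.

- For sparse vectors with $R/\epsilon\le(n/s)^{O(1)}$, recycling saves only a constant factor.
- For $n_1\times n_2$ matrices of rank at most $r$, we have $\mathcal D\asymp r(n_1+n_2)$ and $\mathcal H\asymp\mathcal D\ln(R/\epsilon)$. Recycling then saves the whole factor $\ln(R/\epsilon)$, as long as $\ln\ln(R/\epsilon)\lesssim\mathcal D$.

The proof of (10) uses sample fields which are discontinuous in $x$. We make no such claim for convex sample functions.

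## 3 Structured generalized linear regression by stochastic approximation

### 3.1 Problem setting

The SB recursion stores a weight for every point of a net, so it is not a large-scale method. We now give a method with $O(n)$ memory. It requires one of the following replacements for [S2].

**Assumption [S2a].** For each $x$, one can write $F(x,\omega)=\theta\zeta$ with a random scalar $\theta$ and a random vector $\zeta$, possibly dependent, such that $\mathbf E\{\theta^2\exp(\langle\zeta,h\rangle^2)\}\le\varsigma^2(x)$ for all unit $h$.

**Assumption [S2b].** For each $x$, $\ \mathbf E\|F(x,\omega)\|_\infty^2\le\varsigma^2(x)$.

The second is the noise geometry of [1, 3]. All three noise assumptions arise in model (1).

**Proposition 3.1.** *Let the difference quotients of $\mathfrak r$ lie in $[\underline r,\overline r]$, with $\underline r>0$. Let $\Sigma=\mathbf E\phi\phi^T$ satisfy $\kappa_\Sigma I\preceq\Sigma\preceq\lambda_\Sigma I$. Let $\xi$ be centered and independent of $\phi$, with $\mathbf E\xi^2\le1$. Then the field (2) satisfies [S1] on $\mathbf R^n$ with $\kappa=\underline r\kappa_\Sigma$ and $\Lambda=\overline r\lambda_\Sigma$. Moreover:*

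1. *If $\mathbf E(\phi^Th)^4\le\varkappa(h^T\Sigma h)^2$ for all $h$, then [S2] holds with $\nu=\varkappa\lambda_\Sigma\overline r^2/\underline r$ and $\sigma_*^2=\sigma^2\lambda_\Sigma$.*
2. *If $\phi$ is centered Gaussian, then [S2a] holds with $\nu\asymp\lambda_\Sigma\overline r^2/\underline r$ and $\sigma_*^2\asymp\sigma^2\lambda_\Sigma$.*
3. *If $\|\phi\|_\infty\le\overline\nu$, then [S2b] holds with $\nu=\overline r\,\overline\nu^2$ and $\sigma_*=\sigma\overline\nu$.*

In particular, (7) and (9) apply to GLR with four moments on the regressors and two on the noise. Our lower bounds concern the whole oracle class, and not model (1) itself, in which observations can be stored.

### 3.2 Stochastic Mirror Descent algorithm

We describe the structure by a distribution $\pi$ on $X$. A *tilt* of $\pi$ is a distribution proportional to $e^{\langle z,u\rangle-A\|u\|^2}\pi(du)$ with $A>0$. This is the posterior after observing $u\sim\pi$ in white Gaussian noise. A *denoiser* returns the mean and the total variance of any tilt. We assume that it is exact, and that the monotone or continuous scalar equations below are solved exactly.

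Denoisers and priors have been used for recovery from Gaussian measurements in [18, 19]. Our method combines exponential weights [20], quadratic surrogate losses as in [21], and a trust region whose radius enters the potential as in [22].

Its state is a tilt $\mu$, a center $c$ and a radius $\rho$. Write $v=(u-c)/\rho$, and for $y\in\mathbf R^n$ and $b\ge0$ define
$$\mu_{y,b}(du)\propto e^{\langle y,v\rangle-b\|v\|^2}\mu(du),\qquad M(y,b)=\int\|v\|^2\,d\mu_{y,b}.$$
The function $M$ is continuous, and nonincreasing in $b$.

**Algorithm 3.** The inputs are $x^0$, a radius $R$ with $R/\epsilon\in\{1,2,4,\dots\}$, a parameter $d\ge1$ and an integer $J$. Set
$$\gamma^{-1}=4000\Big(\nu+\frac{\sigma_*^2}{\kappa\epsilon^2}\Big),\qquad m=\Big\lceil\frac{32d}{\gamma\kappa}\Big\rceil .$$
Start with $\mu\propto e^{-\|u-x^0\|^2/R^2}\pi$, $c=x^0$ and $\rho=R$. A stage proceeds as follows.

1. If $M(0,d)\ge1$, end the stage with the new state $(\mu_{0,d},c,2\rho)$.
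2. Otherwise set $y_0=0$, and let $b_i$ denote the least $b\ge0$ with $M(y_i,b)\le1$. For $i=0,\dots,m-1$:
   - query $F_i=F(x_i,\omega)$, with a fresh sample, at the mean $x_i$ of $\mu_{y_i,b_i}$;
   - set $y_{i+1}=y_i-\gamma F_i/\rho$;
   - if $M(y_{i+1},d)\ge1$, find $y\in[y_i,y_{i+1}]$ with $M(y,d)=1$, and end the stage with the new state $(\mu_{y,d},c,2\rho)$.
3. If the stage has not ended, the new state is $\big(\mu_{y_m,b_m},\ \frac1m\sum_{i<m}x_i,\ \max\{\rho/2,\epsilon\}\big)$.

Stop after $J$ stages have been run with $\rho=\epsilon$. Output the average $\hat x$ of the centers with which those stages began.

Let $\pi_s$ be the law of a vector with a uniformly random support of size $s$ and independent $\mathcal N(0,R^2/s)$ entries on it.

**Theorem 3.1.** *Assume [S1], $\|x^0-x_*\|\le R$, and one of the following:*

- *[S2a] holds, $\pi$ is arbitrary, and $d=1$;*
- *[S2b] holds, $X=\mathbf R^n$, $\pi=\pi_s$, and $d=2s$.*

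*Let $\delta=\epsilon/25$, and suppose that some distribution $p$ satisfies*
$$\mathrm{KL}(p\|\pi)\le I,\qquad\int\|u-x_*\|^2dp\le\delta^2,\qquad\Lambda\|\bar p-x_*\|^2\le\kappa\delta^2.\tag{11}$$
*Then Algorithm 3 with $J=\lceil I/d+4+\log_2(R/\epsilon)\rceil$ uses a random number $N$ of samples, and*
$$\mathbf E\|\hat x-x_*\|^2\le6\epsilon^2,\qquad\mathbf EN\lesssim\Big(\frac\nu\kappa+\frac{\sigma_*^2}{\kappa^2\epsilon^2}\Big)\Big(I+d\ln\frac{2R}\epsilon\Big).$$

Conditioning $\pi$ on a ball shows that one can always take $I=-\ln\pi\big(B(x_*,\delta\sqrt{\kappa/\Lambda})\big)$. For $\pi$ uniform on a minimal net, this gives the Kolmogorov entropy. For sparse vectors one can choose $\bar p=x_*$, and $\Lambda$ disappears from the bound.

**Proposition 3.2.** *Assume [S1] and [S2b] on $\mathbf R^n$. Let $x_*$ be $s$-sparse with $\|x_*\|\le R$, and let $\sigma_*/\sqrt{\kappa\nu}\le\epsilon\le R/16$. Then Algorithm 3 achieves $\mathbf E\|\hat x-x_*\|^2\le6\epsilon^2$ with*
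$$\mathbf EN\lesssim\frac{\nu s}\kappa\Big(\ln\frac{en}s+\ln\frac R\epsilon\Big).\tag{12}$$
*Each denoiser call takes $O(ns)$ operations. If $\nu\ge24\kappa$, every one-pass method which has error at most $\epsilon$ with probability $7/8$ on this class needs at least a constant times the right-hand side of (12).*

**Remark 3.1.** By Markov's inequality, (12) also gives a fixed budget and confidence $7/8$, at the price of constant factors. By Proposition 3.1, it covers the preliminary phase of the sparse GLR problem of [1]. When $R/\epsilon$ is a power of $n$, this phase takes of order $s\ln n$ observations instead of $s\ln^2n$. The method of [1] has cheaper iterations and exponential confidence bounds, and its general theorem assumes only an $\ell_1$ form of quadratic growth.

## A Proofs

We write $\mathbf E_i$ for expectation conditional on everything that precedes the answer $F_i$.

### A.1 Proof of Proposition 2.1

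**1°.** Fix a step and drop its index. Write $w=w(u)$ and $L=\sum_vq(v)\,\mathrm{clip}\,\ell(u,v)$. Since $|L|\le\frac12$, we have $(1+L)^{-1}\le1-L+2L^2$. Also $\mathrm{clip}\,z\ge z-z^2/2$ and $L^2\le\sum_vq(v)\ell(u,v)^2$. Hence
$$\frac1{1+L}\le1-\sum_vq(v)\ell(u,v)+\frac52\sum_vq(v)\ell(u,v)^2.\tag{13}$$
By the first condition in (4),
$$\mathbf E_i\sum_vq(v)\ell(u,v)=\gamma\Big[\frac{w\bar w}{\rho^2}\langle f(x),x-u\rangle+\frac\kappa8(w-\bar w)\Big].$$
The triangle and Cauchy–Schwarz inequalities give
$$\rho^2\|u-v\|^2\le\big(\rho\|x-v\|+\|x-u\|\rho\big)^2\le(\rho^2+\|x-u\|^2)(\|x-v\|^2+\rho^2),$$
that is, $w(u)w(v)\|u-v\|^2\le\rho^2$. Thus [S2] yields
$$\mathbf E_i\sum_vq(v)\ell(u,v)^2\le2\gamma^2\Big[\frac{w\bar w}{\rho^2}\varsigma^2(x)+\frac{\kappa^2}{64}\Big].$$
Substituting in (13), we get
$$\mathbf E_i\frac1{1+L}\le1-\gamma\frac{w\bar w}{\rho^2}\big[\langle f(x),x-u\rangle-5\gamma\varsigma^2(x)\big]-\frac{\gamma\kappa}8(w-\bar w)+\frac{5\gamma^2\kappa^2}{64}.\tag{14}$$

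**2°.** Let $\delta=\epsilon/a$, so that $\kappa\delta^2\le\Lambda\delta^2=\kappa\underline\rho^2/400$. By [S1],
$$\langle f(x),x-u\rangle\ge\Delta-\delta\sqrt{\Lambda\Delta}\ge\tfrac34\Delta-\Lambda\delta^2,\qquad\Delta\ge\tfrac\kappa2\|x-u\|^2-\kappa\delta^2.\tag{15}$$
The choice of $\gamma$ gives $5\gamma\varsigma^2\le(\Delta+\kappa\underline\rho^2)/100$. The square bracket in (14) is therefore at least
$$\tfrac12\Delta-\Lambda\delta^2-\tfrac1{100}\kappa\underline\rho^2\ \ge\ \tfrac\kappa4\|x-u\|^2-\tfrac{11}{800}\kappa\underline\rho^2 .$$
Now use $w\|x-u\|^2/\rho^2=1-w$, $\rho\ge\underline\rho$ and $\gamma\kappa\le1/500$. Since $\frac{11}{800}+\frac1{6400}<\frac1{64}$, we obtain
$$\mathbf E_i\frac1{1+L}\le1-\frac{\gamma\kappa}8\psi+\frac{\gamma\kappa}{64},$$
where
$$\psi=\bar w(1-w)+w(1-\bar w)=\tfrac12+2\big(\bar w-\tfrac12\big)\big(\tfrac12-w\big).$$
Always $\psi\ge0$. If $\|x-u\|>\underline\rho$, then $\psi\ge\frac12$. Indeed, by (4), either $\rho>\underline\rho$ and $\bar w=\frac12$, or $\rho=\underline\rho$ and $w<\frac12\le\bar w$.

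**3°.** Let $n_i$ be the number of $j<i$ with $\|x_j-u\|>\underline\rho$. By 2°, the sequence
$$q_i(u)^{-1}\exp\big\{\gamma\kappa(n_i/16-i/64)\big\}$$
is a supermartingale. Since $q_m(u)\le1$, Markov's inequality gives
$$\mathrm{Prob}\{n_m\ge m/2\}\le e^{-\gamma\kappa m/64}/q_0(u).$$
If $n_m<m/2$, more than half of the search points lie in $B(u,\underline\rho)$, and each of them is an admissible output. Two majorities intersect, so every admissible output is within $3\underline\rho$ of $u$. Finally, $3\underline\rho+\delta\le\epsilon$. ∎

### A.2 Upper bounds of Theorems 2.1 and 2.2

The following facts are standard; compare [11].

**Lemma A.1.** *For star-shaped $\mathcal S$, the function $\mathcal D$ is nonincreasing, and $\ln\mathcal N(\mathcal S\cap B(c,2^jr),r)\le j\mathcal D(r)$. Moreover, $\mathcal S$ contains a segment of length $R/2$.*

**Proof.** A homothety of ratio $\lambda\le1$ about the star center maps $\mathcal S\cap B(c,2r)$ into some $\mathcal S\cap B(c',2\lambda r)$. Hence $\mathcal D(r)\le\mathcal D(\lambda r)$. Halving the covering radius $j$ times gives the second claim. One end of a diameter is at distance at least $R/2$ from the star center, which gives the third. ∎

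**1°. Algorithm 1.** By Proposition 2.1, applied conditionally at each stage, all stages succeed with probability at least $1-\alpha$. By (6) and the choice of $K$, the preliminary phase uses $\lesssim\frac\nu\kappa[\mathcal H(\epsilon/a)+t]$ samples. This uses nothing about the shape of $\mathcal S$, and for $\sigma_*=0$ there are no other stages.

For $k<K$ we have $\nu/\kappa\le\sigma_*^2/(\kappa\epsilon_k)^2$. By (6) and Lemma A.1, stage $k$ uses
$$\lesssim4^{-k}\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(\epsilon/a)\ln a+t+k\big]$$
samples. Summation gives (7).

**2°. Algorithm 2.** The set $C_k=W_k\cap B(x_*,4\epsilon_{k+1})$ is deterministic. A ball of radius $\epsilon_{k+1}$ contains at most one point of $W_k$, so $|C_k|\le e^{2\mathcal D(\epsilon)}$ by Lemma A.1.

For fixed $c\in C_k$, the run of stage $k$ with center $c$ is an ordinary run of SB on a set containing $x_*$. By the union bound, all these runs, over all $k$ and all $c\in C_k$, succeed with probability at least $1-\alpha$.

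On this event, suppose that $\|\hat x^{k+1}-x_*\|\le\epsilon_{k+1}$. Maximality of $W_k$ gives $\|c_k-\hat x^{k+1}\|\le3\epsilon_{k+1}$. Hence $c_k\in C_k$, and stage $k$ succeeds. By induction $\|\hat x^0-x_*\|\le\epsilon$. The number of samples is the length of the longest stage, which is
$$\lesssim\max_{k<K}\Big(\frac\nu\kappa+\frac{4^{-k}\sigma_*^2}{\kappa^2\epsilon^2}\Big)\big[\mathcal D(\epsilon/a)\ln a+t+\ln(k+1)\big].$$
This gives (9). ∎

### A.3 Lower bounds of Theorems 2.1 and 2.2

Consider a method with $N$ samples, accuracy $\epsilon$ and failure probability at most $\alpha\le1/8$. In every construction below, $x_*=u$ is uniform on a $2\epsilon$-separated set $V\subset\mathcal S$, and $f(x)=\kappa(x-u)$. So [S1] holds, and the method identifies $u$ with probability at least $1-\alpha$. By Fano's inequality, the mutual information $\mathcal I$ between $u$ and the observations satisfies
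$$\mathcal I\ge\tfrac78\ln|V|-\ln2.\tag{16}$$
We bound mutual information by the relative entropy to a reference law not depending on $u$.

Put $p=12\kappa/\nu\le\frac12$, so that $1-p\ge4^{-p}$. Note that $\ln\frac1{4\alpha}\ge t/3$. Below, $\beta$ and $\beta_k$ are Bernoulli($p$), $\zeta\sim\mathcal N(0,I)$, and these variables are independent. Let $P(x)$ be a nearest point of $V$ to $x$, so that $\|P(x)-u\|\le2\|x-u\|$.

Steps 1°–3° apply to methods with recycling, and hence also to one-pass methods.

**1°. The asymptotic term.** Suppose $\sigma_*>0$ and take $F(x)=\kappa(x-u)+\sigma_*\zeta$. Assumption [S2] holds, and the whole field is determined by $\kappa u-\sigma_*\zeta$.

Let $c$ attain the maximum in $\mathcal D(2\epsilon)$, and let $V$ be a maximal $2\epsilon$-separated subset of $\mathcal S\cap B(c,4\epsilon)$. Then $\ln|V|\ge\mathcal D(2\epsilon)$ and $\mathcal I\le8N\kappa^2\epsilon^2/\sigma_*^2$.

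Next take two points of $\mathcal S$ at distance $4\epsilon$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality). Hence $8N\kappa^2\epsilon^2/\sigma_*^2\ge t/3$. Together with (16), this gives
$$N\gtrsim\frac{\sigma_*^2}{\kappa^2\epsilon^2}\big[\mathcal D(2\epsilon)+t\big].$$

**2°. The iterated logarithm.** Let $J=\lfloor\log_4\frac{3R}{8\epsilon}\rfloor\ge1$. By Lemma A.1, for some point $o$ and unit vector $e$, the set $\mathcal S$ contains
$$V=\Big\{o+4\epsilon\sum_{k<J}4^k\tau_ke:\ \tau\in\{0,1\}^J\Big\}.$$
Let $\tau$ and $\tau(x)$ be the digits of $u$ and $P(x)$, and put $z_k=4^{k+1}\epsilon\,(\tau_k(x)-\tau_k)$. Define
$$F(x)=\kappa\Big[x-P(x)+\frac1p\sum_k\beta_kz_ke\Big].$$
Its mean is $\kappa(x-u)$. If $z$ is the largest $|z_k|$, then $\sum z_k^2\le\frac{16}{15}z^2$ and $\|P(x)-u\|\ge\frac23z$. Thus $\sum z_k^2\le10\|x-u\|^2$, and for unit $h$,
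$$\mathbf E\langle F,h\rangle^2\le(1+10/p)\kappa\Delta\le\nu\Delta.$$

The field depends on $u$ only through the digits $\tau_k$ with $\beta_k=1$. Each digit independently stays hidden in all $N$ samples with probability $\lambda=(1-p)^N$. If some digit is hidden, the method fails with probability at least $\frac12$. Hence $1-e^{-\lambda J}\le2\alpha$, which implies $\lambda J\le4\alpha$. It follows that
$$pN\gtrsim\ln J+t\gtrsim\ln\ln(R/\epsilon)+t.\tag{17}$$

**3°. Local entropy with recycling.** Take $c$ and $V$ as in 1°. Let $Q\subset V$ contain $u$, and contain each other point independently with probability $\frac12$. Define
$$F(x)=\kappa\Big[x-P(x)+\frac{2\beta}p\,\mathbf 1\{P(x)\notin Q\}\,\big(P(x)-u-\epsilon\zeta\big)\Big].$$
The mean is $\kappa(x-u)$, whether or not $P(x)=u$. If $P(x)=u$, there is no noise. Otherwise $\|x-u\|>\epsilon$, and
$$\mathbf E\langle F,h\rangle^2\le\kappa\Delta+\frac{2\kappa^2}p\big(\|P(x)-u\|^2+\epsilon^2\big)\le(1+10/p)\kappa\Delta\le\nu\Delta .$$

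The field is determined by $\beta$ and, when $\beta=1$, by $(Q,u+\epsilon\zeta)$. Compare this pair with a uniformly random subset of $V$ and an independent $\mathcal N(c,\epsilon^2I)$ vector. This gives $\mathcal I\le(\ln2+8)pN$. Combining with (16), (17) and 1° proves (10).

**4°. Kolmogorov entropy in one pass.** Let $V$ be a maximal $2\epsilon$-separated subset of $\mathcal S$. The set $\mathcal S$ is connected, so its projection on a diameter is an interval of length $R$. Hence
$$\ln|V|\ge\mathcal H(2\epsilon)\ge\ln\frac R{4\epsilon}.\tag{18}$$
Let $\phi$ be uniform on $[-\sqrt3,\sqrt3]^n$ and $U$ uniform on $[\frac12,\frac32]$, independent of each other and of $\beta$. Define
$$F(x)=\frac{\kappa\beta U}p\,\phi\phi^T(x-u).\tag{19}$$
Since $\mathbf EU^2=\frac{13}{12}$ and $\mathbf E\langle\phi,h\rangle^4\le3$ for unit $h$, both [S2] and [S2b] hold.

With probability $(1-p)^N$ all answers vanish. Therefore $(1-p)^N\le2\alpha$, and $pN\gtrsim t$.

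The remaining difficulty is that an answer reveals the order of magnitude of $\|x-u\|$. We show that these magnitudes carry little information in total.

Condition on the randomness of the method and on all the $\beta$'s. Let $x_1,\dots,x_m$ be the queries with $\beta=1$. Their answers are functions of $Y_i=(\phi_i,U_i\langle\phi_i,x_i-u\rangle)$. Fix $x_0\in\mathcal S$, and put
$$k_0=K=\lceil\log_2(R/\epsilon)\rceil,\qquad k_i=\min\big\{k_{i-1},\ \lceil\log_2(\|x_i-u\|/\epsilon)\rceil_+\big\}.$$
We reveal $k_i$ just before $Y_i$, which can only increase the information. The sequence $(k_i)$ is nonincreasing, so it takes at most $\binom{m+K}m\le10^m(10/9)^K$ values. By the chain rule, the $k_i$ contribute at most $3m+K/9$ to the information.

Next consider $Y_i$, given the past and $k_i$. Let $j\le i$ be the first index with $k_j=k_i$, so that $\|x_j-u\|\le2^{k_i}\epsilon$. If $k_i=0$, then $u$ is already determined, and $Y_i$ contributes nothing. Otherwise $\|x_i-u\|>2^{k_i-1}\epsilon$. By the triangle inequality, the known number $\lambda=\max\{\|x_i-x_j\|,2^{k_i}\epsilon\}$ then satisfies
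$$\lambda/3\le\|x_i-u\|\le2\lambda .$$
Given $\phi_i$ and $u$, the second component of $Y_i$ is uniform on an interval of length $|\langle\phi_i,x_i-u\rangle|$. Its expected relative entropy to $\mathcal N(0,\lambda^2)$ equals
$$\mathbf E\ln\frac{\sqrt{2\pi}\,\lambda}{|\langle\phi_i,x_i-u\rangle|}+\frac{13}{24}\frac{\|x_i-u\|^2}{\lambda^2}\le\ln(3\sqrt{2\pi})+(1+\ln2)+\frac{13}6<6 .$$
Here we used that a log-concave density on $\mathbf R$ with unit variance is bounded by $1$ [23, Lemma 5.5]. For unit $h$, this gives $\mathbf E\ln(1/|\langle\phi,h\rangle|)\le1+\ln2$.

Averaging over the $\beta$'s yields $\mathcal I\le9pN+K/9$. By (18), $K\le3+\frac32\ln|V|$. Then (16) and $pN\gtrsim t$ give $pN\gtrsim\mathcal H(2\epsilon)+t$. This step used only connectedness of $\mathcal S$. Together with 1° it proves (8). ∎

### A.4 Proof of Theorem 3.1

**Lemma A.2.** *In either case of the theorem, for each $x$ there is a random variable $\theta$ with $\mathbf E\theta^2\le\varsigma^2(x)$ such that, for every tilt $q$, every $c$ and every $\lambda>0$,*
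$$\mathbf E\ln\int e^{-\lambda\langle F,u-c\rangle-\lambda^2\theta^2\|u-c\|^2}dq\le-\lambda\langle f(x),\bar q-c\rangle+\lambda^2\varsigma^2(x)\int\|u-c\|^2dq.\tag{20}$$
*Moreover, for $u,u'$ in the support of $\pi$,*
$$\mathbf E\langle F,u-u'\rangle^2\le d\,\varsigma^2(x)\|u-u'\|^2.\tag{21}$$

**Proof.** The second derivative of $\tau\mapsto e^{\tau z-\tau^2}$ is $(w-2)e^{-w/4}e^{z^2/4}$, where $w=(z-2\tau)^2$. This is at most $e^{z^2/4}$, so
$$e^{\tau z-\tau^2}\le1+\tau z+\tfrac12\tau^2e^{z^2/4}.\tag{22}$$

Under [S2a], apply (22) with $\tau=\lambda\theta\|u-c\|$ and $z=-\langle\zeta,u-c\rangle/\|u-c\|$. Integrate, use $\ln w\le w-1$, and take expectations. This gives (20). The other claims follow from $e^w\ge\max\{1,w\}$ for $w\ge0$.

Under [S2b], take $\theta=\|F\|_\infty$. Then (21) holds because $u-u'$ is $2s$-sparse.

Under a tilt of $\pi_s$, the support indicators $\chi_j$ are independent Bernoulli variables conditioned on their sum. Given $\chi$, the coordinates are independent, and the law of $u_j$ depends only on $\chi_j$. Such indicators are negatively associated [24]. In particular, $\mathbf E\prod g_j(\chi_j)\le\prod\mathbf Eg_j(\chi_j)$ for nonnegative functions $g_j$ which are all nondecreasing or all nonincreasing.

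Every function on $\{0,1\}$ is monotone. Splitting the indices into two groups and applying Cauchy–Schwarz gives
$$\mathbf E\prod_j g_j(\chi_j)\le\prod_j\big(\mathbf Eg_j(\chi_j)^2\big)^{1/2}$$
for arbitrary nonnegative $g_j$. Now fix $F$, put $z_j=-\lambda F_j(u_j-c_j)$, and take $g_j=\mathbf E_q[e^{z_j-z_j^2}\mid\chi_j]$. The logarithm in (20) is then at most
$$\frac12\sum_j\ln\mathbf E_qe^{2z_j-2z_j^2}\le\sum_j\mathbf E_q(z_j+z_j^2),$$
since (22) implies $e^{2z-2z^2}\le1+2z+2z^2$. Taking the expectation over $F$ gives (20). ∎

**1°. The potential.** For a state $(\mu,c,\rho)$, let
$$Z=\rho^{-2}\int\|u-c\|^2dp,\qquad\Phi=\mathrm{KL}(p\|\mu)+2dZ+\frac d2\log_2\frac\rho\epsilon\ \ge0 .$$
Condition on the start of a stage, and mark the values at its end by primes. We shall prove that
$$\mathbf E\Phi'\le\Phi-\frac d4(1+Z)+\frac d2\,\mathbf 1\{\rho=\epsilon\}.\tag{23}$$

Let $T\le m$ be the number of queries in the stage. Put
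$$\Gamma=\frac\gamma{\rho^2}\mathbf E\sum_{i<T}\Delta(x_i),\qquad Q=\frac{\gamma^2}{\rho^2}\mathbf E\sum_{i<T}\varsigma^2(x_i).$$
Both are finite, because $x_i\in B(c,\rho)$ and [S1] implies $\Delta(x)\le\Lambda\|x-x_*\|^2$. Since $32d\le m\gamma\kappa\le33d$ and $\rho\ge\epsilon$,
$$Q\le(\Gamma+33d)/4000.\tag{24}$$

Define the jointly convex function
$$\Psi(y,b)=b+\ln\int e^{\langle y,v\rangle-b\|v\|^2}d\mu-\frac{\langle y,\bar p-c\rangle}\rho ,$$
for which $\partial_b\Psi=1-M$. If the stage ends with $\mu'=\mu_{y,b}$, write $W=\Psi(y,b)$. Then
$$\mathrm{KL}(p\|\mu')-\mathrm{KL}(p\|\mu)=W+b(Z-1).\tag{25}$$

**2°. A bound on $W$.** We claim that
$$\mathbf EW\le-\tfrac34\Gamma+10Q+33d\,\delta^2/\epsilon^2+\tfrac d{16}(1+Z).\tag{26}$$
If the stage ends at step 1, then $\partial_b\Psi(0,\cdot)\le0$ on $[0,d]$. Hence $W\le\Psi(0,0)=0$, while $\Gamma=0$, and (26) holds.

Otherwise let $\Psi_*(y)=\inf_{b\ge0}\Psi(y,b)$, a convex function. By the sign of $\partial_b\Psi$, the infimum is attained at $b_i$ when $y=y_i$, $i<T$. It is likewise attained at the final $b$ when $y$ is the final point, so $W=\Psi_*(y)$.

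Put $e_i=\gamma\rho^{-2}\langle F_i,x_i-\bar p\rangle$. Joint convexity and optimality of $b_i$ show that $(x_i-\bar p)/\rho$ is a subgradient of $\Psi_*$ at $y_i$. Thus
$$\Psi_*(y_i)\le\Psi_*(y_{i+1})+e_i.\tag{27}$$
In the other direction, bound $\Psi_*(y_{i+1})$ by $\Psi(y_{i+1},b_i+\gamma^2\theta^2/\rho^2)$. Apply (20) with $q=\mu_{y_i,b_i}$ and $\lambda=\gamma/\rho^2$, and use $M(y_i,b_i)\le1$. We get
$$\mathbf E_i\Psi_*(y_{i+1})\le\Psi_*(y_i)-\mathbf E_ie_i+2\gamma^2\varsigma^2(x_i)/\rho^2 .$$
As in (15), condition (11) gives $\mathbf E_ie_i\ge\gamma\rho^{-2}(\frac34\Delta(x_i)-\kappa\delta^2)$. Summing up to the stopping time $T$, and using $\Psi_*(0)\le0$, we obtain
$$\mathbf E\Psi_*(y_T)\le-\tfrac34\Gamma+2Q+33d\,\delta^2/\epsilon^2 .$$

The final $y$ lies in $[y_{T-1},y_T]$. By convexity and (27), $W\le\Psi_*(y_T)+|e_{T-1}|$.

Now $x_i-\bar p$ is the mean of $u-u'$ for independent $u\sim\mu_{y_i,b_i}$ and $u'\sim p$, and the mean of $\|u-u'\|$ is at most $\rho(1+\sqrt Z)$. By (21) and Minkowski's inequality,
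$$\mathbf E|e_{T-1}|\le\Big(\mathbf E\sum_{i<T}e_i^2\Big)^{1/2}\le(1+\sqrt Z)\sqrt{dQ}\le\frac d{16}(1+Z)+8Q .$$
This proves (26).

**3°. The drift.** If the radius doubles, then $b=d$ and $Z'=Z/4$. By (25),
$$\Phi'-\Phi=W-\tfrac d2(1+Z).$$
Otherwise $b\le d$, $T=m$ and $\rho'\ge\rho/2$. By [S1] and convexity, $\|c'-x_*\|^2\le(m\kappa)^{-1}\sum_{i<m}\Delta(x_i)$. Therefore
$$2dZ'\le\frac{16d}{\rho^2}\big(\|c'-x_*\|^2+\delta^2\big)\le\frac\gamma{2\rho^2}\sum_{i<T}\Delta(x_i)+16d\frac{\delta^2}{\epsilon^2},$$
and (25) gives
$$\Phi'-\Phi\le W-dZ+2dZ'-\tfrac d2+\tfrac d2\mathbf 1\{\rho=\epsilon\}.$$
Combining the two cases with (26),
$$\mathbf E\Phi'-\Phi\le-\tfrac{7d}{16}(1+Z)+\tfrac d2\mathbf 1\{\rho=\epsilon\}-\tfrac14\Gamma+10Q+\tfrac{49}{625}d .$$
By (24), the last three terms sum to at most $(\frac{33}{400}+\frac{49}{625})d<\frac3{16}d$. This proves (23).

**4°. Summation.** Initially $Z\le(26/25)^2$ and $\mathrm{KL}(p\|\mu)\le I+Z$, so $\Phi\le dJ$. Sum (23) over the stages, and use $\Phi\ge0$ and monotone convergence. We obtain
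$$\mathbf E\sum_{\text{stages}}(1+Z)\le6J .$$
Hence the algorithm stops almost surely, and $\mathbf EN\le6Jm$.

There are at least $J$ stages, so $\mathbf E\sum Z\le5J$. When $\rho=\epsilon$, we have $\|c-\bar p\|^2\le\epsilon^2Z$. Therefore $\mathbf E\|\hat x-\bar p\|^2\le5\epsilon^2$. Since $\|\bar p-x_*\|\le\epsilon/25$, the theorem follows. ∎

### A.5 Proofs of Propositions 3.1 and 3.2

**1°. Proposition 3.1.** Put $z=x-x_*$ and $D=\mathfrak r(\phi^Tx)-\mathfrak r(\phi^Tx_*)$. Then $F=\phi(D-\sigma\xi)$ and $\Delta=\mathbf E\{D\,\phi^Tz\}$. The slope bounds give
$$\Delta\ge\underline r\,z^T\Sigma z,\qquad\mathbf ED^2\le\overline r\Delta,\qquad|D|\le\overline r|\phi^Tz| .$$
Also $\|f(x)\|^2\le\lambda_\Sigma\mathbf ED^2$ by Cauchy–Schwarz. This proves [S1] and item 3.

For any nonnegative function $g$ of $\phi$,
$$\mathbf E\{(D-\sigma\xi)^2g\}\le\overline r^2\big(\mathbf E(\phi^Tz)^4\,\mathbf Eg^2\big)^{1/2}+\sigma^2\mathbf Eg .$$
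Item 1 follows with $g=(\phi^Th)^2$. For item 2, take $\zeta=\phi/\sqrt{8\lambda_\Sigma}$, $\theta=\sqrt{8\lambda_\Sigma}\,(D-\sigma\xi)$ and $g=\exp(\langle\zeta,h\rangle^2)$, for which $\mathbf Eg^2\le\sqrt2$.

**2°. Proposition 3.2.** Round $R$ up so that $R/\epsilon$ is a power of two, and take $x^0=0$. Let $p$ be Gaussian on $s$ coordinates containing the support of $x_*$, with mean $x_*$ and covariance $(\delta^2/s)I_s$. Then (11) holds with
$$I=\ln\binom ns+s\ln\frac R\delta+\frac s2 ,$$
and Theorem 3.1 gives (12).

Under a tilt of $\pi_s$, the probability of a support is proportional to a product of explicit coordinate weights. Given the support, the entries are Gaussian. The inclusion probabilities are ratios of elementary symmetric polynomials in the weights, and can all be computed in $O(ns)$ operations.

For the lower bound, the field (19) satisfies [S2b], so step 4° of A.3 gives $N\gtrsim\frac\nu\kappa\mathcal H(2\epsilon)$. A volume comparison gives $\mathcal H(2\epsilon)\ge s\ln\frac R{2\epsilon}$. There are also at least $(n/4s)^{s/2}$ supports of size $s$ whose pairwise intersections have size less than $s/2$ [25, Lemma 10.12]. Their indicators, scaled to norm $R$, are $R$-separated. Hence $\mathcal H(2\epsilon)\ge\frac s2\ln\frac n{4s}$. The two estimates give the claim. ∎
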